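\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Unknown Sparsity in Estimating Discrete Distributions Under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a sparse distribution on $k$ symbols from $\ell$-bit messages, sent by users who do not know the sparsity $s$. We allow public coins, and consider sparsity levels that are powers of two up to $k/100$ and total variation errors below an absolute constant. We determine, up to constant factors, how many users a non-interactive protocol needs to reach a prescribed error at every level. The answer is a direct sum: over the levels above $2^\ell$, the costs of locating the support add up.

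Let $\Lambda=\log(16k/2^\ell)$. Competing with protocols that know $s$ multiplies the number of users by $\Theta(\log\Lambda)$ in the worst case, which is $\Theta(\log\log k)$ for one-bit messages. With $b$ bits of feedback the factor is $\Theta(1+2^{-b}\log\Lambda)$. It is $\Theta(\Lambda)$ if all users draw their channels from one distribution that does not depend on the sample size, as in the hashing scheme of Acharya, Kairouz, Liu and Sun. For every such scheme, their upper bound is also a lower bound at nine tenths of the levels above $2^\ell$, for errors at least $1/\Lambda$. Under $\eps$-local differential privacy with $\eps\le1$, unknown sparsity costs only a constant factor.
\end{abstract}

\section{Introduction}

Learning a distribution from short or privatized messages is much cheaper when the distribution is sparse. Acharya, Kairouz, Liu and Sun~\cite{AKLS} showed that the support size then replaces the alphabet size in the sample complexity, up to a logarithm. Their scheme for short messages has a useful feature: each user sends a random hash of its sample, and needs to know nothing about the sparsity. Their upper and lower bounds do not match, and one may ask whether better encoders can close the gap while keeping this feature. We show that they cannot, and we determine how close they can come.

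\subsection{Notations and problem set-up}

Logarithms are natural unless a base is shown, and all implied constants are absolute. Let $\triangle_k$ be the set of distributions on $[k]$, and $\triangle_{k,s}$ the set of those with at most $s$ nonzero entries. Write $\tv(p,q)=\frac12\|p-q\|_1$, and let $\tau_s(p)$ be the mass of $p$ outside its $s$ largest entries. Throughout,
\[
k\ge200,\qquad L:=2^\ell\in[2,k],\qquad \Lambda:=\log(16k/L),\qquad \cD:=\{2,4,8,\dots\}\cap[2,k/100].
\]
We call the elements of $\cD$ \emph{levels}. Note that $\log\Lambda\ge1$.

\medskip\noindent\textbf{Protocols.}
User $i\in[n]$ holds a sample $X_i$, and the samples are i.i.d.\ from $p$. In a simultaneous message passing (SMP) protocol, a public seed $R$, independent of the samples, determines channels $W_1,\dots,W_n$ from $[k]$ to $[L]$. User $i$ sends $Y_i\sim W_i(\cdot\mid X_i)$, and the server outputs $\hat p(Y^n,R)\in\triangle_k$. We also consider one stronger and one weaker model.
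\begin{itemize}
\item In a protocol with \emph{$b$ bits of feedback}, the users speak once each in a fixed order. At fixed times the server broadcasts bits, $b$ in total, computed from the seed and the messages so far. A user's channel may depend on the seed and on the earlier broadcasts. The case $b=0$ is SMP.
\item A \emph{fixed encoder} is a distribution $\nu$ over channels that does not depend on $n$, on the sparsity or on the desired error. The seed draws $W_1,\dots,W_n$ i.i.d.\ from $\nu$. An example is \emph{uniform hashing}, used in~\cite{AKLS}, where $Y_i=h_i(X_i)$ for a uniformly random function $h_i:[k]\to[L]$.
\end{itemize}

\noindent\textbf{Estimation with unknown sparsity.}
A \emph{target} is a pair $(s,\alpha)$ with $s\in\cD$ and $0<\alpha\le\alpha_0$, where $\alpha_0\le1/8$ is an absolute constant fixed below. A protocol \emph{meets} the target if
\[
\Pr\big(\tv(\hat p,p)\le\alpha\big)\ge0.9\qquad\text{for every }p\in\triangle_{k,s}.
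\]
When the sparsity is unknown, one protocol has to meet many targets. For $\cS\subseteq\cD$, let $\SC((\alpha_s)_{s\in\cS})$ be the least number of users in an SMP protocol that meets $(s,\alpha_s)$ for all $s\in\cS$. For a fixed encoder $\nu$, let $\SC_\nu(s,\alpha)$ be the least number of users with which $\nu$ and some estimator meet $(s,\alpha)$. Our lower bounds hold even if the server is told $s$. In our upper bounds nobody is told $s$.

\subsection{Previous results and our contribution}

Define
\[
A_s:=\frac{s^2}{\min\{L,s\}},\qquad B_s:=\frac{s\log(k/s)}{\log(1+L/s)},\qquad N(s,\alpha):=\frac{A_s}{\alpha^2}+\frac{B_s}{\alpha}.
\]
On $\cD$, both $A_s$ and $B_s$ are nondecreasing, $A_s\ge s$ and $B_s\ge s/2$. Moreover,
\begin{equation}\label{eq:B}
\frac{s^2\log(k/s)}{L}\le B_s\le\frac32\cdot\frac{s^2\log(k/s)}{L}\qquad\text{for }s\ge L.
\end{equation}

Even if the support is known, a public-coin SMP protocol needs
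\begin{equation}\label{eq:dense}
n=\Omega(A_s/\alpha^2)
\end{equation}
users, for all $s\ge2$ and all $\alpha$ below an absolute constant~\cite{HOW,ACT}. We take $\alpha_0\le1/8$ below this constant. For a single target, \cite{AKLS} proved the bounds
\begin{equation}\label{eq:akls}
O\left(\frac{A_s\log(k/s)}{\alpha^2}\right)\qquad\text{and}\qquad\Omega\left(\frac{A_s}{\alpha^2}+\frac{s^2\log(k/s)}{\alpha L}\right),
\end{equation}
the first by uniform hashing, and asked for the tight answer. Chen, Kairouz and \"Ozg\"ur~\cite{CKO} showed that the known-support rate is attainable once $n\gtrsim s^4\log^2(k/s)/\min\{L,s\}$. They also gave a scheme that attains it without knowing $s$, once $n=\tilde\Omega(s^4\log^4k/\min\{L,s\})$. We know of no earlier lower bound that separates known from unknown sparsity in this problem.

Our main result gives the cost of every collection of targets.

\begin{theorem}[Direct sum over sparsity levels]\label{thm:sum}
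For every nonempty $\cS\subseteq\cD$ and all $\alpha_s\in(0,\alpha_0]$,
\[
\SC\big((\alpha_s)_{s\in\cS}\big)=\Theta\Bigg(\max_{s\in\cS}N(s,\alpha_s)+\sum_{s\in\cS,\ s>L}\frac{s^2\log(k/s)}{\alpha_sL}\Bigg).
\]
In the protocol attaining the upper bound, the server runs in time polynomial in $n$ and $k$.
\end{theorem}

With one target, the theorem says that $N(s,\alpha)$ is the sample complexity for known sparsity. For $s\ge L$ this is the lower bound in~\eqref{eq:akls}, and it will be our benchmark. Its two terms behave differently when there are several targets. The term $A_s/\alpha^2$ pays for estimating probabilities, and one group of users can do that for all levels. The term $B_s/\alpha$ pays for locating the support. For the levels above $L$, it is optimal up to a constant to assign separate users to each level.

To compare with protocols that know $s$, let $\SC_b(n)$ be the least number of users in a protocol with $b$ bits of feedback that meets \emph{every} target with $N(s,\alpha)\le n$.

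\begin{theorem}[Price of unknown sparsity]\label{thm:price}
For every integer $b\ge0$,
\[
\sup_{n\ge1}\frac{\SC_b(n)}{n}=\Theta\big(1+2^{-b}\log\Lambda\big).
\]
Moreover, if $\Lambda$ exceeds an absolute constant, then $\SC_0(n)=\Theta(n\log\Lambda)$ whenever $L\Lambda^2\le n\le k\Lambda^2$.
\end{theorem}

For one-bit messages, the non-interactive price is thus $\Theta(\log\log k)$. Reducing it to a constant takes $\log_2\log\log k\pm O(1)$ bits of feedback. The iterated logarithm appears because, for a given $n$, locating the support is the dominant cost only for errors above about $1/\Lambda$. Such errors occur at $O(\log\Lambda)$ levels above $L$.

Fixed encoders cannot concentrate on these levels, and their price is exponentially larger.

\begin{theorem}[Bounds for fixed encoders]\label{thm:fixed}\leavevmode
\begin{enumerate}
\item[(a)] For every fixed encoder $\nu$, at least nine tenths of the levels $s>L$ satisfy
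\[
\SC_\nu(s,\alpha)=\Omega\left(\frac{s^2\log(k/s)}{L\,\alpha\,(\alpha+1/\Lambda)}\right)\qquad\text{for all }\alpha\le\alpha_0.
\]
\item[(b)] For uniform hashing, this holds at every level $s>L$ with $e^{-s/(32L)}$ in place of $1/\Lambda$.
\item[(c)] $\inf_\nu\sup_{(s,\alpha)}\SC_\nu(s,\alpha)/N(s,\alpha)=\Theta(\Lambda)$, where the supremum is over all targets.
\end{enumerate}
\end{theorem}

For $1/\Lambda\le\alpha\le\alpha_0$, the lower bound in (a) equals the upper bound in~\eqref{eq:akls}. In this range and at these levels, each bound of~\cite{AKLS} is therefore tight in its own model: the lower bound for encoders tuned to $s$, and the upper bound for fixed encoders. By (b), a better estimator cannot improve their scheme when $s>L$ and $e^{-s/(32L)}\le\alpha\le\alpha_0$.

Finally we consider privacy. A channel is $\eps$-locally differentially private ($\eps$-LDP) if $W(y\mid x)\le e^\eps W(y\mid x')$ for all $x,x',y$. For $\eps\le1$, the SMP sample complexity of one target is $\Theta(s^2\log(k/s)/(\alpha^2\eps^2))$~\cite{AKLS}. The estimator in~\cite{AKLS} projects onto $\triangle_{k,s}$. Its authors note that projecting onto $\triangle_k$, which does not use $s$, gives a bound with $\log k$ in place of $\log(k/s)$, and they ask whether this loss is necessary. A short argument shows that it is not.

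\begin{theorem}[No price under $\eps$-LDP]\label{thm:ldp}
For $0<\eps\le1$ there is a one-bit $\eps$-LDP fixed encoder with which one estimator, using $n$ users, meets every target with $Cs^2\log(k/s)/(\alpha^2\eps^2)\le n$. Here $C$ is an absolute constant. For $n\ge2k$, the same holds for \cite[Algorithm~1]{AKLS} with projection onto $\triangle_k$.
\end{theorem}

\noindent\textbf{Organization.}
Section~\ref{sec:ldp} proves Theorem~\ref{thm:ldp}, and Section~\ref{sec:comm} proves Theorem~\ref{thm:sum}. Theorems~\ref{thm:price} and~\ref{thm:fixed} are proved in Section~\ref{sec:price}. Two lemmas for the upper bounds are proved in the appendix.

\subsection{Related work}

Our protocol has the two steps of~\cite{AKLS}: it finds a small set that carries most of the mass, and then estimates $p$ on that set by uniform hashing. For the first step we use the non-uniform hashing of~\cite[Scheme~B]{CKO}, with a different decoder and analysis. The decoder is the interchange heuristic for coverage problems~\cite{NWF}, and levels are combined by Lepski's method~\cite{Lepski}. As in~\cite{AKLS}, our lower bound combines a distance-based Fano inequality~\cite{DW} with a per-user bound in the style of chi-square contraction~\cite{ACT}. Xiong et al.~\cite{Xiong} extend the LDP results of~\cite{AKLS} to approximate sparsity and larger $\eps$, with encoders designed for a given $s$.

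\medskip\noindent
The idea that a non-adaptive query is useful at only one scale comes from group testing with an unknown number of defectives; see~\cite{BCHHO} and the references there. Closest to our argument is the work of Bshouty~\cite{Bshouty} on finding a given number of defectives. He shows that one test yields $O(1)$ bits in total over all scales, and sums the information required at each scale. In our problem a channel can be useful at many scales at once, as uniform hashing shows. We therefore split the information into a part quadratic in $\alpha$, available at every level, and a part linear in $\alpha$, which the levels must share.

\medskip\noindent
Szab\'o and van Zanten~\cite{SvZ} and Cai and Wei~\cite{CW} study the communication cost of adapting to unknown smoothness in distributed function estimation. Interaction is known to help in sparse mean estimation, even with known sparsity~\cite{ACST}. For discrete distributions, a two-round protocol attains rates that depend on $p$ when $n$ is large compared with $k$~\cite{CKO2}.

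\section{Unknown sparsity under LDP constraints}\label{sec:ldp}

Projection onto the simplex is soft thresholding at a data-dependent threshold. The next lemma adapts the usual risk calculation for soft thresholding~\cite{DJ}. It needs no independence between coordinates.

\begin{lemma}\label{lem:proj}
Let $p\in\triangle_{k,s}$ with $s\le k/100$, and let $\tilde p=p+\xi$, where each $\xi_x$ is centered and sub-Gaussian with variance proxy $v^2$. The Euclidean projection $\hat p$ of $\tilde p$ onto $\triangle_k$ satisfies
\[
\E\,\tv(\hat p,p)\le sv\big(2+\sqrt{2\log(k/s)}\big).
\]
\end{lemma}

\begin{proof}
We have $\hat p(x)=(\tilde p(x)-\eta)_+$ for some real $\eta$. Let $S$ be the support of $p$ and $u=v\sqrt{2\log(k/s)}$. If $\eta\le u$, then
\[
\tv(\hat p,p)=\sum_{x\in S}(p(x)-\hat p(x))_+\le su+\sum_{x\in S}|\xi_x|.
\]
If $\eta>u$, then $\tv(\hat p,p)=\sum_x(\hat p(x)-p(x))_+\le\sum_x(\xi_x-u)_+$. Add the two bounds, and use $\E|\xi_x|\le v$ and $\E(\xi_x-u)_+\le\int_u^\infty e^{-t^2/(2v^2)}\,dt\le vs/k$.
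\end{proof}

To prove Theorem~\ref{thm:ldp}, we use randomized response on a random sign, as in~\cite{BS}. User $i$ has a uniformly random public function $h_i:[k]\to\{\pm1\}$. It sends $Y_i=h_i(X_i)$ with probability $e^\eps/(e^\eps+1)$, and the opposite sign otherwise. This channel is $\eps$-LDP.

Let $\kappa=(e^\eps+1)/(e^\eps-1)=O(1/\eps)$ and $\tilde p(x)=\frac\kappa n\sum_iY_ih_i(x)$. This estimate is unbiased, and Hoeffding's lemma gives $v^2=\kappa^2/n$. For $n\ge2k$, the intermediate estimate of \cite[Algorithm~1]{AKLS} is also unbiased, and has $v^2=2\kappa^2/n$ \cite[Appendix~A]{AKLS}. In both cases the theorem follows from Lemma~\ref{lem:proj} and Markov's inequality.

\section{Unknown sparsity under communication constraints}\label{sec:comm}

\subsection{Upper bounds under communication constraints}\label{sec:upper}

\noindent\textbf{The scheme.}
For a level $s$, let $M_s=\max\{L-1,20s\}$. A \emph{search user} of level $s$ has its own uniformly random public function $g_i:[k]\to[M_s]$, and sends
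\[
Y_i=\min\{g_i(X_i),L\}.
\]
It is \emph{active} if $Y_i<L$. We use $n_s$ search users for each $s\in\cS$, and $m$ further users who apply uniform hashing. Levels with the same $M_s$ may share their search users. Since $M_s=L-1$ for $s\le L/32$, the levels $s\le L$ have at most six distinct values of $M_s$.

\medskip\noindent\textbf{The estimator.}
The server runs the first two steps for each $s\in\cS$, and then combines the results.

\medskip\noindent\textbf{Step 1.}
A symbol $x$ \emph{explains} an active user $i$ if $g_i(x)=Y_i$. Let $U(T)$ be the number of active users of level $s$ that no symbol of $T$ explains. Start with any set of $4s$ symbols. As long as exchanging one of its symbols for an outside symbol decreases $U$, make such an exchange. This stops after at most $n_s$ exchanges, at a set $T_s$.

\begin{lemma}\label{lem:search}
There is an absolute constant $C_1\ge26$ such that for every $p\in\triangle_k$ and $s\in\cD$, with probability at least $1-3e^{-5s}$,
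\[
p([k]\setminus T_s)\le17\tau_s(p)+C_1B_s/n_s.
\]
\end{lemma}

\noindent\textbf{Step 2.}
From the $m$ hashing users, form the unbiased estimates
\[
\tilde p(x)=\frac{L}{(L-1)m}\sum_i\Big(\mathbf 1\{h_i(x)=Y_i\}-\frac1L\Big).
\]

\begin{lemma}\label{lem:est}
Let $p\in\triangle_k$ and $m\ge s$, and let $T$ be a fixed set of $4s$ symbols. With probability at least $1-e^{-5s}$, we have $\sum_{x\in T}|\tilde p(x)-p(x)|\le26\sqrt{A_s/m}$.
\end{lemma}

Let $\hat p_s$ be a distribution nearest in $\ell_1$ to $\tilde p\,\mathbf 1_{T_s}$, so that $\tv(\hat p_s,p)\le\|\tilde p\,\mathbf 1_{T_s}-p\|_1$. The set $T_s$ is independent of $\tilde p$, and $\sum_{s\in\cD}4e^{-5s}<0.001$. Hence for every $p\in\triangle_k$, with probability at least $0.999$, all $s\in\cS$ satisfy
\begin{equation}\label{eq:level}
\tv(\hat p_s,p)\le17\tau_s(p)+e_s,\qquad e_s:=C_1\Big(\sqrt{A_s/m}+B_s/n_s\Big).
\end{equation}
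(If $m<s$, then $e_s>1$ and the bound is trivial.)

\medskip\noindent\textbf{Step 3.}
For $t\in\cS$, consider the ball $\{q\in\triangle_k:\tv(q,\hat p_t)\le e_t\}$. Find the least $t_0\in\cS$ for which the balls with $t\ge t_0$ have a common point, and output such a point $\hat p$. If the balls with $t\ge s$ all contain $p$, then $t_0\le s$, so $\hat p$ and $p$ both lie in the ball of level $s$. Thus, whatever the centers and radii are, for $s\in\cS$,
\begin{equation}\label{eq:lepski}
\tv(\hat p_t,p)\le e_t\ \text{ for all }t\in\cS\text{ with }t\ge s\quad\Longrightarrow\quad\tv(\hat p,p)\le2e_s.
\end{equation}

If $p\in\triangle_{k,s}$, then $\tau_t(p)=0$ for $t\ge s$. By \eqref{eq:level} and \eqref{eq:lepski}, the error is at most $2e_s$ with probability at least $0.999$. We get $2e_s\le\alpha_s$ by choosing
\[
m=\Big\lceil16C_1^2\max_{s\in\cS}A_s/\alpha_s^2\Big\rceil,\qquad n_s=\lceil4C_1B_s/\alpha_s\rceil.
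\]
The number of users is at most $m+6\max_{s\le L}n_s+\sum_{s>L}n_s$. By~\eqref{eq:B}, this is the upper bound of Theorem~\ref{thm:sum}. Apart from the local search, the server only counts and solves linear programs of polynomial size. For later use, note that this upper bound holds for all $\alpha_s\in(0,1]$, with success probability $0.999$.

\subsection{Lower bounds under communication constraints}\label{sec:lower}

The hard instances of~\cite{AKLS} put most of the mass on one fixed symbol, which a channel can isolate. We spread this mass over a random set. It then masks the remaining symbols, unless the channel is tuned to the size of that set.

Fix an SMP protocol with $n$ users that meets a target $(s,\alpha)$. Put $d=s/2$ and $\beta=8\alpha\le1$. For $z\in[k]^d$, let $\mu_z=\frac1d\sum_j\delta_{z_j}$. Draw $V$ and $Z$ independently and uniformly from $[k]^d$, and draw the samples from
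\[
p_{V,Z}=(1-\beta)\mu_V+\beta\mu_Z\in\triangle_{k,s}.
\]
The first lemma says that the messages must reveal much about $Z$.

\begin{lemma}\label{lem:fano}
$I(Z;Y^n\mid V,R)\ge0.15\,s\log(k/s)$.
\end{lemma}

The second bounds what one message can reveal. Let
\[
\psi(t)=t\log(1+1/t)\,e^{-t/8}\quad(t>0),\qquad\psi(0)=0.
\]

\begin{lemma}\label{lem:info}
Let $W$ be a channel from $[k]$ to $[L]$, and put $\theta_y(W)=\frac1k\sum_xW(y\mid x)$. If $Y$ is the output of $W$ on a sample from $p_{V,Z}$, then
\[
I(Z;Y\mid V)\le\min\Bigg\{\beta\log\Big(1+\frac Ld\Big),\ \ \frac{2\beta^2L}{d}+\frac\beta d\sum_{y}\psi\big(d\,\theta_y(W)\big)\Bigg\}.
\]
\end{lemma}

We first deduce the lower bound. The messages are independent given $(Z,V,R)$, so
\begin{equation}\label{eq:tensor}
I(Z;Y^n\mid V,R)\le\sum_{i=1}^nI(Z;Y_i\mid V,R).
\end{equation}
Lemma~\ref{lem:fano} and the first bound in Lemma~\ref{lem:info} give $0.15\,s\log(k/s)\le16n\alpha\log(1+L/s)$. With~\eqref{eq:dense}, this shows $n=\Omega(N(s,\alpha))$, which accounts for the maximum in Theorem~\ref{thm:sum}.

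For the sum, note that $\psi(t)\le\sqrt t$ and $\psi(t)\le e^{-t/8}\le3/t$. Using the first bound for $t\le1$ and the second for $t>1$, we get for every $\theta\ge0$
\[
\sum_{j\in\mathbb Z}\psi(2^j\theta)\le\frac1{1-2^{-1/2}}+6\le10.
\]
Therefore the weights
\begin{equation}\label{eq:w}
w_s:=\frac1{10nL}\sum_{i=1}^n\E_R\sum_{y}\psi\Big(\frac s2\,\theta_y(W_i)\Big)\qquad\text{satisfy}\qquad\sum_{s\in\cD}w_s\le1.
\end{equation}
They depend only on the channels, so the estimator may change from one target to another. By Lemma~\ref{lem:fano}, \eqref{eq:tensor} and the second bound in Lemma~\ref{lem:info},
\[
0.15\,s\log(k/s)\le\frac{2nL}{s}\big(128\alpha^2+80\alpha w_s\big).
\]
Hence every target $(s,\alpha)$ met by the protocol obeys
\begin{equation}\label{eq:key}
s^2\log(k/s)\le2000\,nL\,\alpha\,(\alpha+w_s).
\end{equation}

Suppose the protocol meets $(s,\alpha_s)$ for all $s\in\cS$, and put $\gamma_s=s^2\log(k/s)/(2000nL)$. For $s\in\cS$ we have $\gamma_s\le\alpha_s(\alpha_s+w_s)\le1/2$. If $\alpha_s\le w_s$, then $\gamma_s/\alpha_s\le2w_s$. Otherwise $\gamma_s\le2\alpha_s^2$, and so $\gamma_s/\alpha_s\le\sqrt{2\gamma_s}$. Since $\gamma_s$ at least doubles from each level to the next,
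\[
\sum_{s\in\cS}\frac{\gamma_s}{\alpha_s}\le2\sum_{s\in\cS}w_s+\sum_{s\in\cS}\sqrt{2\gamma_s}\le2+\sum_{j\ge0}2^{-j/2}\le6.
\]
That is, $\sum_{s\in\cS}s^2\log(k/s)/(\alpha_sL)\le12000\,n$. This proves Theorem~\ref{thm:sum}, given the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
The event $\tv(\hat p,p_{V,Z})\le\alpha$ has probability at least $0.9$. We bound its probability when $Z$ is instead independent of $(Y^n,V,R)$.

Fix $\hat p$ and $V$, and suppose the event holds for some value $z^0$ of $Z$. Any $z$ for which it holds has $\tv(\mu_z,\mu_{z^0})\le2\alpha/\beta=1/4$. So at least $3d/4$ coordinates of $z$ lie in the support of $\mu_{z^0}$. As $k/d\ge200$, a uniform $z$ has this property with probability at most $2^d(d/k)^{3d/4}\le(d/k)^{d/2}$.

Apply data processing to the indicator of the event. Since $Z$ is independent of $(V,R)$,
\[
I(Z;Y^n\mid V,R)=I(Z;Y^n,V,R)\ge0.9\cdot\frac d2\log\frac kd-\log2\ge0.3\,d\log\frac kd\ge0.15\,s\log\frac ks.\qedhere
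\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Write $\theta_y=\theta_y(W)$, and discard the outputs with $\theta_y=0$, which never occur. Let
\[
a_y=\frac1d\sum_jW(y\mid V_j),\qquad u_y=\frac1d\sum_jW(y\mid Z_j).
\]
These two variables are independent. Each is an average of $d$ independent $[0,1]$-valued variables with mean $\theta_y$. Hence $\mathrm{Var}(u_y)\le\theta_y/d$, and the Chernoff bound gives $\Pr(a_y<\theta_y/2)\le e^{-d\theta_y/8}$.

Let $\phi(u,v)=u\log(u/v)-u+v$, with $\phi(0,0)=0$. The linear terms cancel when summed over the entries of two distributions, so
\[
I(Z;Y\mid V)=\sum_y\E\,\Phi_y,\qquad\Phi_y:=\phi\big((1-\beta)a_y+\beta u_y,\ (1-\beta)a_y+\beta\theta_y\big).
\]
We bound $\E_Z\Phi_y$ in two ways.

First, $\phi$ is jointly convex and $\phi(a,a)=0$, so $\Phi_y\le\beta\phi(u_y,\theta_y)$. Apply Jensen's inequality under the law of $Z$ reweighted by $u_y/\theta_y$. For every $V$, this gives
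\begin{equation}\label{eq:linear}
\E_Z\Phi_y\le\beta\,\E\Big[u_y\log\frac{u_y}{\theta_y}\Big]\le\beta\theta_y\log\frac{\E u_y^2}{\theta_y^2}\le\beta\theta_y\log\Big(1+\frac1{d\theta_y}\Big).
\end{equation}
Since $\sum_y\theta_y=1$, the first bound of the lemma follows by summing and using concavity of the logarithm.

Second, $\phi(u,v)\le(u-v)^2/v$. So whenever $a_y\ge\theta_y/2$,
\begin{equation}\label{eq:quadratic}
\E_Z\Phi_y\le\frac{\beta^2\,\mathrm{Var}(u_y)}{\theta_y/2}\le\frac{2\beta^2}{d}.
\end{equation}
Use \eqref{eq:quadratic} when $a_y\ge\theta_y/2$ and \eqref{eq:linear} otherwise. This gives $\E\,\Phi_y\le2\beta^2/d+(\beta/d)\psi(d\theta_y)$, and summing over $y$ gives the second bound.
\end{proof}

\section{The price of unknown sparsity}\label{sec:price}

We prove Theorems~\ref{thm:price} and~\ref{thm:fixed}. For a given $n$, write $\sigma=\sqrt{nL}$. Let $J$ be the number of levels above $L$. Then $J=O(\Lambda)$. If $J\ge1$, then $J=\lfloor\log_2(k/(100L))\rfloor\ge\Lambda/9$.

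\subsection{Upper bounds on the price}

\noindent\textbf{Protocols with $b$ bits of feedback.}
Let $r_s=\sqrt{A_s/n}+B_s/n$. This is nondecreasing in $s$, and $r_s\ge s/\sigma$. If $N(s,\alpha)\le n$, then $r_s\le2\alpha$. Multiplying $n$ by $c^2\ge1$ divides $r_s$ by at least $c$. So it suffices to reach error $O(r_s)$ on every $\triangle_{k,s}$, $s\in\cD$, with $O(n(1+2^{-b}\log\Lambda))$ users.

Call a level \emph{low} if $s\le\max\{L,\sigma/\Lambda\}$. Let $\cI$ be the set of the other levels with $s\le\sigma$, so that $|\cI|\le1+\log_2\Lambda$. All remaining levels have $r_s>1$ and can be ignored. By~\eqref{eq:B},
\begin{equation}\label{eq:cheap}
\frac{B_s}{s/\sigma}\le\frac32\,n\cdot\frac s\sigma\log\frac ks\qquad\text{for }s>L.
\end{equation}

\noindent\textbf{Step 1: the low levels.}
Compute $\hat p_s$ for each low level as in Section~\ref{sec:upper}, with $m=n$ and $n_s=\lceil B_s/r_s\rceil\le n$. Then $e_s\le2C_1r_s$. The levels $s\le L$ need at most $6n$ search users together. The other low levels have $n_s\le3n\Lambda s/\sigma$ by~\eqref{eq:cheap}, and these numbers sum to at most $6n$. If $\cI$ is empty, skip Steps 2 and 3.

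\medskip\noindent\textbf{Step 2: choosing a level in $\cI$.}
To choose a level, the server needs the sizes of the probabilities but not the names of the symbols. We can therefore shrink the alphabet. Let $k'=100\lceil\sigma\rceil$, and draw one public uniformly random function $f:[k]\to[k']$. Let $p'$ be the law of $f(X)$ for $X\sim p$, given $f$.

Fresh users apply $f$ to their samples and run the protocol of Section~\ref{sec:upper} on $[k']$, with error $t/\sigma$ at each level $t\in\cI$. This is allowed because $L<t\le\sigma\le k'/100$. We have $A_t/(t/\sigma)^2=n$. By~\eqref{eq:cheap} with $k'$ in place of $k$, the number of users is
\[
O\Big(n+n\sum_{t\in\cI}\frac t\sigma\log\frac{k'}t\Big)=O(n).
\]
Let $\hat q$ be the output. Let $\hat s$ be the least $t\in\cI$ with $\tau_t(\hat q)\le t/\sigma$, or $\max\cI$ if there is none.

Suppose $p\in\triangle_{k,s}$ with $s\in\cI$. Then $p'$ is $s$-sparse, so $\tv(\hat q,p')\le s/\sigma$ with probability at least $0.999$. Let $\delta$ be the $p$-mass of the support symbols that share their image under $f$ with another support symbol. Since $\E\delta\le s/k'$, we have $\delta\le s/\sigma$ with probability at least $0.99$.

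Assume both events. Each $\tau_t$ is $1$-Lipschitz in total variation, so $\tau_s(\hat q)\le s/\sigma$ and $\hat s\le s$. Also $\tau_t(p)\le\tau_t(p')+\delta$, because at most $t$ non-colliding support symbols map to the $t$ heaviest symbols of $p'$. Hence
\begin{equation}\label{eq:shat}
\hat s\le s\qquad\text{and}\qquad\tau_{\hat s}(p)\le\frac{\hat s}\sigma+\frac s\sigma+\frac s\sigma\le3r_s.
\end{equation}

\noindent\textbf{Step 3: the broadcast.}
Partition $\cI$ in advance into at most $2^b$ parts, each of size at most $\lceil2^{-b}|\cI|\rceil$. The server announces the part that contains $\hat s$; for $b=0$ nothing is sent. Then $n$ fresh hashing users speak, along with $n$ fresh search users for each level in that part. This takes $O(n(1+2^{-b}\log\Lambda))$ users. From their messages the server computes $\hat p_{\hat s}$. Apply~\eqref{eq:level} conditionally on Step 2, and use~\eqref{eq:shat}. For $p\in\triangle_{k,s}$ with $s\in\cI$, we get with probability at least $0.98$
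\begin{equation}\label{eq:middle}
\tv(\hat p_{\hat s},p)\le51r_s+C_1r_{\hat s}\le(51+C_1)r_s.
\end{equation}

\noindent\textbf{Step 4: combining.}
Intersect balls as in Section~\ref{sec:upper}. At a low level $t$, use the center $\hat p_t$ and the radius $2C_1r_t$. At $t\in\cI$, use the center $\hat p_{\hat s}$ and the radius $(51+C_1)r_t$.

Let $p\in\triangle_{k,s}$, where $s$ is low or in $\cI$. Apply~\eqref{eq:level} at the low levels, and apply~\eqref{eq:middle} at the least level of $\cI$ that is at least $s$, if $\cI$ is nonempty. Since $r_t$ is nondecreasing, all balls with $t\ge s$ contain $p$ with probability at least $0.97$. By~\eqref{eq:lepski}, the error is then $O(r_s)$. This proves the upper bounds in Theorem~\ref{thm:price}.

\medskip\noindent\textbf{Fixed encoders.}
Section~\ref{sec:upper} has at most $J+7=O(\Lambda)$ types of user: one for uniform hashing, and one for each value of $M_s$. Let $\nu$ pick a type uniformly at random. The server knows the types. It runs the estimator of Section~\ref{sec:upper} with the realized numbers $m$ and $n_t$, on the levels with $n_t\ge1$.

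Fix a target $(s,\alpha)$, and take $\lceil C\Lambda N(s,\alpha)\rceil$ users for a large constant $C$. By Chebyshev's inequality, both $m$ and $n_s$ are at least $16C_1^2N(s,\alpha)$ with probability at least $0.99$. In that case $2e_s\le\alpha$. This proves the upper bound in Theorem~\ref{thm:fixed}(c).

\subsection{Lower bounds on the price}

\noindent\textbf{SMP protocols.}
Let $\Lambda$ exceed a large constant, and let $L\Lambda^2\le n\le k\Lambda^2$, so that $L\le\sigma/\Lambda\le\sqrt{kL}$. Let $\cS$ consist of the powers of two in
\[
\big[\,4\sigma/\Lambda,\ \sigma/\Lambda^{3/4}\,\big].
\]
Then $|\cS|\ge\frac14\log_2\Lambda-3$. Each $s\in\cS$ has $s>L$ and $k/s\ge\Lambda^{-1/4}\sqrt{k/L}$. It follows that $s\in\cD$ and $\Lambda/4\le\log(k/s)\le\Lambda$.

Put $\alpha_s=2B_s/n$. By~\eqref{eq:B},
\[
\frac{2s}\sigma\le\frac{\Lambda s^2}{2\sigma^2}\le\alpha_s\le\frac{3\Lambda s^2}{\sigma^2}\le\frac3{\sqrt\Lambda}\le\alpha_0.
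\]
Thus $A_s/\alpha_s^2\le n/4$ and $B_s/\alpha_s=n/2$, so each $(s,\alpha_s)$ is a target with $N(s,\alpha_s)\le n$. Each contributes at least $n/3$ to the sum in Theorem~\ref{thm:sum}. Therefore $\SC_0(n)=\Omega(n\log\Lambda)$.

\medskip\noindent\textbf{Protocols with $b$ bits of feedback.}
Replace each user $i$ by $2^b$ users, one for each $\omega\in\{0,1\}^b$. The copy indexed by $\omega$ applies the channel that user $i$ would apply if the earlier broadcasts formed a prefix of $\omega$. This is an SMP protocol. Its server can simulate the original protocol: for each $i$, it reads one copy that agrees with the broadcasts computed so far. Given the seed, that message is independent of those already read, so the simulated transcript has the original law. Hence $\SC_b(n)\ge2^{-b}\SC_0(n)$.

We also have $\sup_n\SC_b(n)/n=\Omega(1)$ for all $k$, $L$ and $b$. Indeed, $N(2,\alpha)\le3/\alpha^2$ for small enough $\alpha$, and learning a distribution on two symbols takes $\Omega(1/\alpha^2)$ samples without any constraint. This covers bounded $\Lambda$ as well, and completes the proof of Theorem~\ref{thm:price}.

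\medskip\noindent\textbf{Fixed encoders.}
For a fixed encoder, the weights in~\eqref{eq:w} are
\[
w_s=\frac1{10L}\,\E_{W\sim\nu}\sum_y\psi\big(s\,\theta_y(W)/2\big),
\]
and they do not depend on $n$. Part (a) of Theorem~\ref{thm:fixed} is vacuous if $J=0$. Otherwise, since the weights sum to at most one, nine tenths of the $J$ levels above $L$ have $w_s\le10/J\le90/\Lambda$. Now~\eqref{eq:key} gives (a).

For uniform hashing, $k\theta_y$ is binomial with parameters $k$ and $1/L$. Since $\psi(t)\le e^{-t/8}$,
\[
w_s\le\E\,e^{-s\theta_1/16}\le\exp\Big(-\frac kL\big(1-e^{-s/(16k)}\big)\Big)\le e^{-s/(32L)},
\]
and~\eqref{eq:key} gives (b).

For bounded $\Lambda$, the lower bound in (c) follows from Theorem~\ref{thm:sum} with one target. For large $\Lambda$, some level $s$ covered by (a) is among the $\lceil J/2\rceil$ smallest levels above $L$. It has $\log(k/s)=\Theta(\Lambda)$. At $\alpha=\alpha_0/\Lambda$ we get $N(s,\alpha)=O(s^2\Lambda^2/L)$, while (a) gives $\SC_\nu(s,\alpha)=\Omega(s^2\Lambda^3/L)$. This completes the proof of Theorem~\ref{thm:fixed}.

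\appendix
\section{Proof of Lemma~\ref{lem:search} and Lemma~\ref{lem:est}}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Write $n=n_s$ and $M=M_s$. Let $S$ be a set of $s$ heaviest symbols of $p$, and put
\[
\rho=\frac{L-1}M,\qquad q=\frac{5s}M\le\frac14,\qquad D=\frac{7s\log(k/s)}{\log(1/q)}.
\]
Each user is active with probability $\rho$, independently of its sample. Let $F(T)$ be the number of active users with $X_i\notin T$. A user's own sample explains it, so $U(T)\le F(T)$ for every $T$.

\medskip\noindent\emph{Few users are explained by accident.}
Fix $T$ with $|T|\le5s$, and condition on all pairs $(X_i,g_i(X_i))$. This determines $F=F(T)$. The users counted by $F$ are explained by $T$ independently, each with probability at most $|T|/M\le q$. Hence
\[
\Pr\big(F-U(T)\ge F/2+D\big)\le2^Fq^{F/2+D}\le q^D=(k/s)^{-7s}.
\]
There are at most $(ek/(5s))^{5s}\le(k/s)^{5s}$ such sets. So, except with probability $(k/s)^{-2s}\le e^{-5s}$,
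\begin{equation}\label{eq:accident}
F(T)\le2U(T)+2D\qquad\text{for all }T\text{ with }|T|\le5s.
\end{equation}

\noindent\emph{A local optimum leaves few users unexplained.}
Assume~\eqref{eq:accident}, and let $T=T_s$. We claim that
\begin{equation}\label{eq:local}
U(T)\le2F(S)+D.
\end{equation}
We may assume $U(T)>F(S)$. At least $U(T)-F(S)$ of the users unexplained by $T$ hold a sample in $S\setminus T$. So for some $x\in S\setminus T$, the set $T'=T\cup\{x\}$ satisfies
\begin{equation}\label{eq:gain}
U(T)-U(T')\ge\frac{U(T)-F(S)}s.
\end{equation}
For $z\in T'\setminus S$, the difference $U(T'\setminus\{z\})-U(T')$ counts the users explained by $z$ and by no other symbol of $T'$. These groups of users are disjoint. Their members are explained by $T'$ but not by $T'\cap S$. Therefore
\begin{align*}
\sum_{z\in T'\setminus S}\big(U(T'\setminus\{z\})-U(T')\big)&\le U(T'\cap S)-U(T')\\
&\le F(T')+F(S)-U(T')\\
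&\le U(T)+2D+F(S),
\end{align*}
where the last step uses \eqref{eq:accident} and $U(T')\le U(T)$. The sum has at least $3s$ terms. Each set $T'\setminus\{z\}$ is one exchange away from $T$, so by local optimality each term is at least $U(T)-U(T')$. With~\eqref{eq:gain}, this gives
\[
3\big(U(T)-F(S)\big)\le U(T)+2D+F(S),
\]
which is~\eqref{eq:local}. Applying~\eqref{eq:accident} once more, $F(T)\le4F(S)+4D$.

\medskip\noindent\emph{From counts to mass.}
A binomial variable $K$ with mean $\mu$ has $\E e^K\le e^{2\mu}$ and $\E e^{-K}\le e^{-\mu/2}$. So each of the events $K\ge2\mu+u$ and $K\le\mu/2-u$ has probability at most $e^{-u}$. We use this twice.
\begin{itemize}
\item Except with probability $e^{-5s}$, we have $F(S)\le2n\rho\,\tau_s(p)+5s$.
\item Except with probability $2^se^{-6s}\le e^{-5s}$, every $G\subseteq S$ contains the samples of at least $n\rho\,p(G)/2-6s$ active users.
\end{itemize}
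Taking $G=S\setminus T$ gives
\[
n\rho\,p(S\setminus T)\le2F(T)+12s\le16n\rho\,\tau_s(p)+52s+8D.
\]
Thus, with probability at least $1-3e^{-5s}$,
\[
p([k]\setminus T)\le17\tau_s(p)+\frac{52s+8D}{n\rho}.
\]

It remains to check that $(s+D)/\rho=O(B_s)$. If $M=20s$, then $s+D=O(s\log(k/s))$ and $\rho\ge L/(40s)\ge\log(1+L/s)/40$. If $M=L-1$, then $\rho=1$ and $1+L/s\le1+10/q\le q^{-3}$. In that case $D\le21B_s$, and $s\le2B_s$ always holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Fix signs $\zeta\in\{\pm1\}^T$, and let
\[
\xi_i=\sum_{x\in T}\zeta_x\Big(\mathbf 1\{h_i(x)=Y_i\}-\frac1L\Big).
\]
The contribution of $x=X_i$, taken to be zero if $X_i\notin T$, is a function of $X_i$ with values in $[-1,1]$. Given $X_i$, the other terms are independent, and each is a centered Bernoulli$(1/L)$ variable up to sign. For $0\le\lambda\le1$, each of them has moment generating function at most $e^{\lambda^2/L}$. With Hoeffding's lemma for the first contribution,
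\[
\E\,e^{\lambda(\xi_i-\E\xi_i)}\le\exp\Big(\frac{\lambda^2}2+\frac{4s\lambda^2}L\Big)\le\exp\Big(\frac{5\lambda^2A_s}s\Big),
\]
since $A_s/s=\max\{1,s/L\}$. Take $\lambda=s/\sqrt{mA_s}$, which is at most $1$ because $m\ge s$ and $A_s\ge s$. Then
\[
\Pr\Big(\sum_{i=1}^m(\xi_i-\E\xi_i)\ge13\sqrt{mA_s}\Big)\le e^{5s-13s}=e^{-8s}.
\]
There are $2^{4s}\le e^{3s}$ choices of $\zeta$, and
\[
\sum_{x\in T}|\tilde p(x)-p(x)|=\frac L{(L-1)m}\max_\zeta\sum_{i=1}^m(\xi_i-\E\xi_i).
\]
The lemma follows from a union bound and $L/(L-1)\le2$.
\end{proof}

\end{document}
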